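# Forgetting and the Speed of Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how quickly Erev–Roth learners who discount past payoffs approach a mixed equilibrium. The results hold for almost every finite two-person constant-sum game with positive payoffs and no pure equilibrium, when both players forget at the same non-random rate. With a small constant rate $\psi$, strategies come within order $\psi^{1/4}$ of equilibrium after order $\psi^{-3/2}$ rounds. At much later dates that are still subexponential in $1/\psi$, the rescaled error has an explicit non-Gaussian limit law. Play locks on to a pair of pure actions after a time exponential in $1/\psi$. Tuning $\psi$ to the horizon $n$ gives an error of order $n^{-1/6}$ in probability, and a declining rate gives this order at all horizons outside an event of arbitrarily small probability. No forgetting schedule improves on $n^{-1/6}$ on any event of positive probability. Nor can the exceptional event be removed: no single schedule makes the error $o(1/\sqrt{\ln n})$ in probability.

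JEL Classification Numbers: C72, C73, D83

Keywords: reinforcement learning, forgetting, constant-sum games, rates of convergence

## 1. Introduction

This paper asks how long reinforcement learners need to learn a mixed equilibrium. In the model of Roth and Erev (1995) and Erev and Roth (1998), a player chooses each action with probability proportional to the payoffs it has earned him so far. In fitting the model to experiments these authors also allowed old payoffs to fade. The version with forgetting is the subject here.

The starting point is Beggs (2002). He showed that without forgetting average payoffs converge to the value in constant-sum games, and that strategies converge to a unique mixed equilibrium in the $2\times2$ case. In his simulations, however, strategies were still far from equilibrium after ten million rounds. He suggested that forgetting offers a better prospect of mixed play at reasonable horizons. Yet he also showed that in $2\times2$ games any constant rate of forgetting ends in pure play. This leaves open what forgetting achieves in the meantime, and how much of it is best.

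These questions are answered below for almost every constant-sum game without a pure equilibrium, whatever the number of actions. Payoffs are positive, and the two players share a deterministic rate of forgetting.

It is shown that with a small constant rate $\psi$ the error in strategies at round $n$ is at most of order
$$\psi^{1/4}+(n\psi)^{-1/2}$$
in probability, provided $\psi\ln n$ is small. When the first term dominates, the limit distribution is found exactly. Its density is the exponential of a quartic, with coefficients given in terms of the payoffs. Balancing the two terms gives $\psi=n^{-2/3}$ and an error of order $n^{-1/6}$.

It is then shown that the exponent $1/6$ cannot be improved by letting the rate vary over time, however irregularly. Speed also has a price. A schedule fixed once and for all can achieve $n^{-1/6}$ with probability as close to one as desired, but no such schedule achieves any polynomial rate with probability one.

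The closest earlier results are Theorems 13–15 of Beggs (2002). They give approximation by a differential equation over order $1/\psi$ rounds and, in $2\times2$ games, eventual absorption and an exponential lower bound on the expected time to leave equilibrium. The learning described here takes place on the intermediate scale $\psi^{-3/2}$. Börgers and Sarin (1997) found a similar contrast between the short and long run in another model. Laslier, Topol and Walliser (2001) and Hopkins and Posch (2005) study the possible limits of the model without forgetting. Pangallo et al. (2022) study memory loss with logit choice, where it moves the rest points. Here it does not. Algorithms designed for the purpose can attain polynomial rates from realised payoffs (for example Cai et al. (2023)), and no claim is made that the Erev–Roth rule outperforms them.

Several ideas are borrowed. The global Lyapunov function is a variant of that of Beggs. The fact that large steps make a reinforcement scheme fallible is familiar from the one-player analysis of Lamberton, Pagès and Tarrès (2004). Quartic limit laws occur at critical points in statistical mechanics (Ellis and Newman (1978)), and Dai Pra and Tovazzi (2019) study critical fluctuations in the presence of a fast rotation. In those models a parameter must be tuned to a critical value. Here critical behaviour holds in almost every game of the class considered.

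Section 2 sets out the model and Section 3 analyses its mean motion. Section 4 treats a constant rate of forgetting and Section 5 the best choice of rate. Section 6 discusses the assumptions. Proofs are collected in the Appendix.

## 2. The Model

Player 1 has $m$ actions and player 2 has $l$. The pair $(i,j)$ pays them $\alpha_{ij}>0$ and $\beta_{ij}>0$, with $\alpha_{ij}+\beta_{ij}=K$. The values of the game to the two players are $v_1$ and $v_2$.

Initial reinforcements $A_i(0)$ and $B_j(0)$ are arbitrary positive numbers, held fixed throughout. After $n$ rounds the players choose independently, with probabilities
$$p_i(n)=\frac{A_i(n)}{\sum_{i'}A_{i'}(n)},\qquad q_j(n)=\frac{B_j(n)}{\sum_{j'}B_{j'}(n)}.$$
If they choose $(i,j)$, let $R_{n+1}\in\mathbb R^{m+l}$ have $\alpha_{ij}$ in the place of row $i$, $\beta_{ij}$ in the place of column $j$, and zeros elsewhere. Then
$$(A,B)(n+1)=(1-\psi_n)(A,B)(n)+R_{n+1}.\tag{1}$$
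A *schedule* is any deterministic sequence $\psi_n\in[0,1)$.

Put $W_0=1$, $W_{n+1}=(1-\psi_n)W_n+1$ and $\gamma_n=1/W_{n+1}$. The normalised reinforcements $z_n=(A,B)(n)/W_n$ satisfy
$$z_{n+1}=z_n+\gamma_n(R_{n+1}-z_n).\tag{2}$$
For every schedule, $\gamma_n\ge1/(n+2)$ and $\gamma_n\le2\gamma_{n+1}$. For a constant rate $\psi$, summing the geometric series gives
$$\psi\le\gamma_n\le\psi+\frac1{n+2}.\tag{3}$$

Write $z=(a_1,\dots,a_m,b_1,\dots,b_l)$, $a=\sum a_i$ and $b=\sum b_j$. The state stays in a compact set $\Delta=\{z\ge0:\underline c\le a,b\le\overline c\}$, where $\underline c>0$ and $\overline c$ bound the payoffs and the initial totals.

Suppose the game has a unique equilibrium $(p^*,q^*)$, with supports $I$ and $J$. Then actions outside the supports are strictly inferior replies, and $I$ and $J$ have a common size $d+1$. The matrix $M=(\alpha_{ij}-v_1)_{I\times J}$ has rank $d$, with left and right null vectors $p^*$ and $q^*$ (Bohnenblust, Karlin and Shapley (1950)). Take a singular value decomposition
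$$G_{ij}:=\sqrt{\frac{p_i^*q_j^*}{v_1v_2}}\,M_{ij}=\sum_{r=1}^d\omega_r\,\phi_r(i)\chi_r(j),\qquad\omega_r>0.\tag{4}$$
The vectors $\phi_r$ form an orthonormal basis of the complement of $\sqrt{p^*}$, and the $\chi_r$ of the complement of $\sqrt{q^*}$. Let $z^*=(v_1p^*,v_2q^*)$.

The game will be called *regular* if:

**(R1)** It has a unique equilibrium, and $d\ge1$.

**(R2)** Either $d=1$, or the positive coordinates of $z^*$ are linearly independent over the rationals.

**(R3)** $\sum_rk_r\omega_r\ne0$ for all integers $k_r$ with $0<\sum_r|k_r|\le4$.

Every $2\times2$ constant-sum game with a unique, mixed, equilibrium is regular. More generally:

**Lemma 1** *For any $m$, $l$ and $K$, Lebesgue almost every game without a pure equilibrium is regular.*

The error in strategies is measured by
$$D_n=|p(n)-p^*|+|q(n)-q^*|.$$
The letters $c$ and $C$ denote positive constants which may change from line to line.

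## 3. The Mean Motion

The expected direction of (2) is the vector field $h$ given by
$$\dot a_i=-a_i+p_i(\alpha q)_i,\qquad\dot b_j=-b_j+q_j(p\beta)_j,\tag{5}$$
where $p_i=a_i/a$ and $q_j=b_j/b$. Forgetting does not appear in (5). It affects only how fast the field is followed, and with how much noise.

Let $e=(a-v_1,b-v_2)$. Let $u$ be the sum of the coordinates of $z$ outside the supports, and put $\Theta=|e|^2+u$. On the set $\Delta^*\subset\Delta$ where the supported coordinates $z_\mu$ are positive, define
$$V(z)=u+\sum_\mu\Big(z_\mu-z_\mu^*-z_\mu^*\ln\frac{z_\mu}{z_\mu^*}\Big).$$
Equilibrium strategies guarantee the value, and do strictly better against unsupported actions. Hence
$$\dot V=2K-a-b-\frac{v_1\,p^*\alpha q}{a}-\frac{v_2\,p\beta q^*}{b}\le-\frac{e_1^2}{a}-\frac{e_2^2}{b}-cu\le-c\,\Theta.\tag{6}$$

This controls payoffs but gives no direct control of strategies. For that purpose introduce the coordinates
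$$x_r=\sum_{i\in I}\phi_r(i)\sqrt{v_1p_i^*}\,\ln\frac{p_i}{p_i^*},\qquad y_r=\sum_{j\in J}\chi_r(j)\sqrt{v_2q_j^*}\,\ln\frac{q_j}{q_j^*}.\tag{7}$$
When $u=0$, the pair $(x_r,y_r)$ rotates at frequency $\omega_r$ to first order. Damping appears only at third order, with coefficient
$$g_r=\frac{K\omega_r^2}{8v_1v_2(1+4\omega_r^2)}.\tag{8}$$

**Lemma 2** *In a regular game there are smooth functions $w,\zeta$ from a neighbourhood of $z^*$ to $\mathbb C^d$, with*
$$w_r=x_r+\mathrm iy_r+O(u),\qquad\zeta=w+O(|w|^2+|e||w|),$$
*such that along (5)*
$$\dot\zeta_r=-\mathrm i\omega_r\zeta_r+\Phi_r(\zeta)+O\big(|w|^4+|e||w|^2+\Theta|w|\big).\tag{9}$$
*Here $\Phi_r(\zeta)=(-g_r|\zeta_r|^2+\mathrm i\Omega_r)\zeta_r$, and $\Omega_r$ is a real linear combination of $|\zeta_1|^2,\dots,|\zeta_d|^2$. Near $z^*$ the function $L=V+|\zeta|^2$ satisfies*
$$c(|w|^2+\Theta)\le L\le C(|w|^2+\Theta),\qquad\dot L\le-c(L^2+\Theta).\tag{10}$$

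To use this from arbitrary initial reinforcements, a global statement is needed. The $2\times2$ case is due to Beggs.

**Lemma 3** *In a regular game every solution of (5) in $\Delta^*$ converges to $z^*$.*

The next lemma says that, with high probability, moderate forgetting lets the process reach equilibrium and remain near it.

**Lemma 4** *Let the game be regular. For every neighbourhood of $z^*$ and every $\eta>0$ there are $n_0$ and $\lambda>0$ with the following property. If $\psi_k\le\lambda/\ln(k+2)$ for all $k$, then with probability at least $1-\eta$ the state $z_k$ lies in that neighbourhood for all $k\ge n_0$.*

## 4. A Constant Rate of Forgetting

Suppose that $\psi_n=\psi$ for all $n$. By (10), one round removes an amount of order $\psi L^2$ from $L$, while noise adds an amount of order $\psi^2$. These balance when $L$ is of order $\psi^{1/2}$, that is when the error is of order $\psi^{1/4}$.

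**Theorem 1** *Let the game be regular. Let $\psi\to0$, and let $n=n(\psi)\ge1$ satisfy $\psi\ln n\to0$. Then*
$$D_n=O_P\big(\psi^{1/4}+(n\psi)^{-1/2}\big),\qquad p(n)\alpha q(n)-v_1=O_P\big(\psi^{1/2}+(n\psi)^{-1}\big).$$

The bound for payoffs is the square of that for strategies. This accords with the much quicker convergence of payoffs seen in simulations.

After many multiples of $\psi^{-3/2}$ rounds the initial conditions no longer matter. The variance injected into the $r$th pair of coordinates is governed by
$$s_r=\frac1{v_1}\sum_{i\in I,\,j\in J}\phi_r(i)^2\alpha_{ij}^2q_j^*+\frac1{v_2}\sum_{i\in I,\,j\in J}p_i^*\beta_{ij}^2\chi_r(j)^2>0.\tag{11}$$

**Theorem 2** *Let the game be regular. Let $\psi\to0$, $n\psi^{3/2}\to\infty$ and $\psi\ln n\to0$. Then $\psi^{-1/4}(x(n),y(n))$ converges in distribution to the law on $\mathbb R^{2d}$ with density proportional to*
$$\exp\Big(-\sum_{r=1}^d\frac{g_r}{s_r}\,(x_r^2+y_r^2)^2\Big).\tag{12}$$

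In the limit, therefore, the $d$ oscillations are independent. Each has a uniform phase and a half-normal squared amplitude.

As an example, take Matching Pennies with payoffs 1 and 2. Here $\omega=1/3$, $g=1/78$ and $s=10/3$. If $\rho$ is the distance of $(p_1,q_1)$ from $(\frac12,\frac12)$, then (12) corresponds to the density $\exp(-9\rho^4/(65\psi))$. At the rate $\psi=0.0005$ used in the simulation of Beggs, this formula gives a root mean square distance of about $0.18$. Even very slight forgetting leaves large fluctuations.

This regime does not last for ever. Let $T_\psi$ be the first round from which one pair of actions is played at every date.

**Theorem 3** *Let the game be regular. For every $\eta>0$ there are $c,C>0$ such that, for all small $\psi$,*
$$P\big(e^{c/\psi}\le T_\psi\le e^{C/\psi}\big)\ge1-\eta.$$

## 5. The Best Rate of Forgetting

Theorem 1 suggests a rate of order $n^{-2/3}$. The horizon need not be known in advance.

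**Theorem 4** *Let the game be regular.*

*(a) If the constant rate $\psi=n^{-2/3}$ is used for horizon $n$, then $D_n=O_P(n^{-1/6})$.*

*(b) Let $\eta>0$ and $\psi_k=\lambda(k+1)^{-2/3}$, with $\lambda>0$ sufficiently small. There is an event $\mathcal E$ of probability at least $1-\eta$ on which strategies converge to equilibrium, and $E(D_n^2\mid\mathcal E)=O(n^{-1/3})$.*

The converse rests on a simple conflict. Over the rounds from $k_0$ to $n$, put
$$S=\sum_{k=k_0}^{n-1}\gamma_k^2,\qquad t=\sum_{k=k_0}^{n-1}\gamma_k.$$
Noise creates an error of order $\sqrt S$. Cubic damping needs $t$ to be of order $1/S$ to remove it.

**Lemma 5** *Let the game be regular. Consider a sequence of processes (2), each with its own schedule, dates $k_0<n$ and distribution of $z_{k_0}$. Suppose that $S\to0$, $St\to0$ and $z_{k_0}\to z^*$ in probability. Then $D_n/\sqrt S$ does not tend to zero in probability.*

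Since $t\le\sqrt{nS}$, the condition $St\to0$ holds whenever $S=o(n^{-1/3})$. This is the source of the exponent.

**Theorem 5** *Let the game be regular.*

*(a) For every schedule and every event $\mathcal E$ of positive probability, $n^{1/6}D_n$ does not tend to zero in probability conditional on $\mathcal E$.*

*(b) If a constant rate $\psi(n)$ is chosen in any way for each horizon $n$, then $n^{1/6}D_n$ does not tend to zero in probability.*

*(c) For every schedule, $\sqrt{\ln n}\,D_n$ does not tend to zero in probability.*

Parts (a) and (b) show that both parts of Theorem 4 have the best possible order. Part (c) shows that no schedule allows $\eta=0$ in Theorem 4(b). A schedule fast enough to beat the logarithmic rate leaves a positive chance that the first pair of actions is repeated for ever.

## 6. Discussion

**(a) Regularity**

Some restriction on the game is needed in Lemma 3. In symmetric constant-sum Rock–Paper–Scissors the set where $p=q$ and $a=b=K/2$ is invariant under (5), and it carries the closed orbits of the replicator dynamic. The two frequencies coincide there, so (R3) fails. The theorems make no claim about such games.

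**(b) Constants**

The results are asymptotic for a fixed game and fixed initial reinforcements. No uniformity over games is asserted. The proof of Lemma 4 also gives no estimate of how small $\psi$ must be before the asymptotic description is accurate.

**(c) Other Forms of Forgetting**

The lower bounds concern rates which are common to the players and independent of the history of play. A rate which responds to recent payoffs would alter the mean motion, and might strengthen the damping. Rules of that kind are not covered.

## 7. Conclusion

In regular constant-sum games, forgetting allows reinforcement learners to approach a mixed equilibrium at a polynomial rate. With a common deterministic schedule the best exponent is $1/6$, and any polynomial rate requires accepting some chance of never learning. For a small constant rate, Theorem 2 gives a prediction for the whole distribution of strategies, which involves no parameter other than $\psi$ and the payoffs.

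## Appendix

### Proof of Lemma 1

Games with a unique equilibrium form an open dense set (Bohnenblust et al. (1950)). This set is semialgebraic, so its complement is null.

Fix the supports and for the moment let $K$ vary. By (4), $K$ and the block $(\alpha_{ij})_{I\times J}$ are smooth functions of $z^*$ and $G$. Here $z^*$ has $2d+2$ free coordinates, and given $z^*$ the matrix $G$ ranges over a space of dimension $d^2$. The total is $(d+1)^2+1$, so this parametrisation takes null sets to null sets.

Condition (R2) fails only for $z^*$ in a countable union of hyperplanes. For each $z^*$, (R3) fails only for a null set of $G$, since the singular values of a Gaussian matrix have a joint density. This proves the result for almost every $(K,\alpha)$. Regularity is unaffected by scaling all payoffs, so it holds for each $K$.

### Proof of Lemma 2

*Step 1: the face $u=0$.* Put $w_r=x_r+\mathrm iy_r$ and
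$$H_1(x)=v_1\ln\sum_{i\in I}p_i^*\exp\Big(\sum_r\frac{x_r\phi_r(i)}{\sqrt{v_1p_i^*}}\Big)=\tfrac12|x|^2+O(|x|^3).$$
Define $H_2(y)$ in the same way for player 2. Then $\partial_rH_1=\sqrt{v_1}\sum_i\phi_r(i)p_i/\sqrt{p_i^*}$, and similarly for $H_2$. Using (4), equations (5) become
$$\dot x_r=\frac{v_1}a\omega_r\partial_rH_2,\qquad\dot y_r=-\frac{v_2}b\omega_r\partial_rH_1,\qquad\dot e_1=-e_1+f,\qquad\dot e_2=-e_2-f,$$
where
$$f=pMq=\sum_r\omega_r\,\partial_rH_1\,\partial_rH_2=\sum_r\frac{\omega_r}{4\mathrm i}(w_r^2-\bar w_r^2)+O(|w|^3).\tag{A1}$$

If $a$ and $b$ are frozen at $v_1$ and $v_2$, the field $X_0$ governing $(x,y)$ is Hamiltonian. The Hamiltonian is $H_1+H_2$ and the symplectic form is $\sum\omega_r^{-1}dx_r\wedge dy_r$. Birkhoff's theorem (Arnold (1989), Appendix 7) applies because (R3) excludes resonances of order at most four. It gives canonical coordinates $\hat\zeta=w+O(|w|^2)$ in which the Hamiltonian is a polynomial in the $|\hat\zeta_r|^2$, up to terms of order five. Thus
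$$X_0\hat\zeta_r=(-\mathrm i\omega_r+\mathrm i\hat\Omega_r)\hat\zeta_r+O(|w|^4),$$
with $\hat\Omega_r$ a real linear combination of the squared moduli. Restoring $a$ and $b$,
$$\frac{d\hat\zeta_r}{dt}=X_0\hat\zeta_r-\frac{e_1\omega_ry_r}{v_1}+\frac{\mathrm ie_2\omega_rx_r}{v_2}+O(|e||w|^2+|e|^2|w|).$$

To remove the terms linear in $e$, define
$$P_r=\frac{\mathrm i\omega_r}{2v_1}\Big(w_r-\frac{\bar w_r}{1-2\mathrm i\omega_r}\Big),\qquad Q_r=\frac{\mathrm i\omega_r}{2v_2}\Big(w_r+\frac{\bar w_r}{1-2\mathrm i\omega_r}\Big).$$
Let $\mathcal A$ denote differentiation along the linear flow $\dot w_r=-\mathrm i\omega_rw_r$. Then
$$(\mathcal A-1+\mathrm i\omega_r)P_r=\frac{\omega_ry_r}{v_1},\qquad(\mathcal A-1+\mathrm i\omega_r)Q_r=-\frac{\mathrm i\omega_rx_r}{v_2}.$$
Hence, up to errors of the size allowed in (9),
$$\Big(\frac d{dt}+\mathrm i\omega_r\Big)(\hat\zeta_r+e_1P_r+e_2Q_r)=\mathrm i\hat\Omega_r\hat\zeta_r+f\,(P_r-Q_r).$$

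By (A1), the coefficient of $w_r^2\bar w_r$ in the last term is
$$-\frac{K\omega_r^2}{8v_1v_2(1-2\mathrm i\omega_r)},$$
which has real part $-g_r$. Every other cubic monomial in that term is an eigenfunction of $\mathcal A+\mathrm i\omega_r$ with non-zero eigenvalue, because the frequencies are positive and distinct. These monomials are removed by adding a cubic polynomial in $w,\bar w$ to $\hat\zeta_r+e_1P_r+e_2Q_r$. Call the result $\zeta_r(w,e)$. Replacing $w$ and $\hat\zeta$ by $\zeta$ in the remaining cubic terms costs $O(|w|^4+|e||w|^3)$. This gives (9) on the face.

*Step 2: unsupported actions.* The field $h$ is smooth on a full neighbourhood of $z^*$ in $\mathbb R^{m+l}$. Use coordinates $(x,y,e,\mathbf u)$, where $\mathbf u$ lists the unsupported components. The linearisation has centre space $\{e=0,\mathbf u=0\}$. Its other eigenvalues are negative, since unsupported actions are strictly inferior.

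The local stable manifold (Kelley (1967)) is therefore a smooth invariant graph $x+\mathrm iy=\Gamma(e,\mathbf u)$. Points with $x=y=0$ and $\mathbf u=0$ converge exponentially to $z^*$, so $\Gamma(e,0)=0$.

Now set $w=x+\mathrm iy-\Gamma(e,\mathbf u)$ and keep the same function $\zeta(w,e)$. Since $\dot w$ vanishes when $w=0$, it differs from its value at $\mathbf u=0$ by $O(u|w|)$. Also $\dot e$ differs from its value there by $O(u)$, and $\partial\zeta/\partial e=O(|w|)$. This proves (9).

*Step 3.* The bounds on $L$ follow by expanding $V$. By (6) and (9),
$$\dot L\le-c\Theta-c|w|^4+C\big(|w|^5+|e||w|^3+\Theta|w|^2\big).$$
As $|e||w|^3\le|w|(|e|^2+|w|^4)$, the positive terms are absorbed near $z^*$. This proves (10).

### Proof of Lemma 3

Let $Z$ be the set of points of $\Delta^*$ whose forward orbit stays in $\{\Theta=0\}$. Sublevel sets of $V$ are compact. By (6) and LaSalle's principle it is enough to show that $Z=\{z^*\}$.

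Note that $V$ is constant along orbits in $Z$. The only rest point in $Z$ is $z^*$, since a rest point there has $Mq=0$ and $pM=0$.

If $d=1$, then $f$ is a non-zero multiple of $(p_i-p_i^*)(q_j-q_j^*)$, for $i\in I$ and $j\in J$. It vanishes along any orbit in $Z$, so by analyticity one factor vanishes identically. By (5) the other does too.

Suppose then that the $z_\mu^*$ are rationally independent. The set $Z$ is defined by $u=0$ and the vanishing of $e$ and all its derivatives along (5). These are rational functions, so $Z$ is semialgebraic by Hilbert's basis theorem. It therefore has finitely many connected components, and is a finite union of smooth semialgebraic strata (see Bochnak et al. (1998)).

*The function $V$ has only finitely many critical points on each stratum.* On $Z$ one has $dV=-\sum z_\mu^*\,dz_\mu/z_\mu$, so the critical set is semialgebraic. If it were infinite it would contain a non-constant arc of an irreducible algebraic curve, along which this form vanishes. The form would then vanish identically on the compact Riemann surface of the curve. Taking residues, a device familiar from Ax (1971), gives
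$$\sum_\mu z_\mu^*\,\mathrm{ord}(z_\mu)=0$$
at every point of the surface. By rational independence no $z_\mu$ has a zero or a pole. All are therefore constant, a contradiction.

On each component of $Z$ the function $V$ attains a minimum. The orbit of a minimiser consists of minimisers, each of which is critical on its stratum. The orbit is thus finite, and so is a rest point. It follows that every component contains $z^*$, so $Z$ is connected.

Finally, by (10) orbits starting near $z^*$ converge to it. As $V$ is constant along orbits in $Z$, the point $z^*$ is isolated in $Z$. Hence $Z=\{z^*\}$.

### Two Expansions

Fix a small neighbourhood $\mathcal N=\{L<\delta_0\}$ of $z^*$, such that Lemma 2 holds on a larger one. Whenever the estimates below are used, steps are small enough that one step from $\mathcal N$ stays in the larger neighbourhood. Let $\mathcal F_k$ be the history up to round $k$.

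For $z_k\in\mathcal N$, Taylor's theorem and (10) give
$$E(L(z_{k+1})\mid\mathcal F_k)\le L(z_k)-c\gamma_k\big(L(z_k)^2+\Theta(z_k)\big)+C\gamma_k^2.\tag{A2}$$
Start the process at date $k_0$ from $z\in\mathcal N$, and let $T$ be its exit time. Summing,
$$E\,L(z_{n\wedge T})+c\,E\sum_{k_0\le k<n\wedge T}\gamma_k\Theta(z_k)\le L(z)+C\sum_{k_0\le k<n}\gamma_k^2.\tag{A3}$$
In particular the right side bounds $\delta_0P(T\le n)$.

Next put $t_k=\sum_{k'<k}\gamma_{k'}$. For a given final date $n$, remove the rotation by setting $U_r(k)=e^{\mathrm i\omega_r(t_k-t_n)}\zeta_r(z_k)$. For $z_k\in\mathcal N$, (9) gives
$$U(k+1)-U(k)=\gamma_k\Phi(U(k))+\gamma_k\xi(k+1)+O\big(\gamma_k(|w|^4+|e||w|^2+\Theta|w|)+\gamma_k^2\big).\tag{A4}$$
Here
$$\xi_r(k+1)=e^{\mathrm i\omega_r(t_k-t_n)}\,\nabla\zeta_r(z_k)\cdot\big(R_{k+1}-E(R_{k+1}\mid\mathcal F_k)\big)$$
is a bounded martingale difference. At $z^*$, when $(i,j)$ is played, the factor following the exponential equals
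$$\frac{\phi_r(i)\alpha_{ij}}{\sqrt{v_1p_i^*}}+\mathrm i\,\frac{\chi_r(j)\beta_{ij}}{\sqrt{v_2q_j^*}}.$$
Its expected squared modulus is $s_r$. Shrinking $\mathcal N$ if necessary, the conditional variance of $\xi$ is bounded away from zero on $\mathcal N$.

### Proof of Lemma 4

*Entry.* Consider first the process without forgetting. The argument here follows Beggs (2002). Let $\epsilon_\mu(k)$ be the proportional increase in unnormalised reinforcement $\mu$ at round $k+1$. It is at least $\gamma_kR_{k+1,\mu}/z_{k,\mu}$. From $\ln(1+\epsilon)\ge\epsilon-\epsilon^2/2$,
$$V(z_{k+1})-V(z_k)\le\gamma_k\nabla V(z_k)\cdot(R_{k+1}-z_k)+C\gamma_k^2+C\sum_\mu\epsilon_\mu(k)^2.$$
Each use of an action adds between $\underline c$ and $\overline c$ to its reinforcement, so $\sum_k\epsilon_\mu(k)^2$ is bounded by a constant. By (6) and the theorem of Robbins and Siegmund (1971), $V(z_k)$ has a finite limit almost surely.

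The path therefore stays in a compact subset of $\Delta^*$. By Lemmas 2 and 3, this lies in the basin of the asymptotically stable point $z^*$. Hence $z_k\to z^*$ almost surely (Kushner and Clark (1978), Theorem 2.3.1).

*Exit.* Choose $\delta<\delta_0/2$ such that $\{L\le2\delta\}$ lies in the given neighbourhood. Let $\lambda\le\lambda_0$, with $\lambda_0$ to be chosen. Comparison with a constant rate over rounds $k/2$ to $k$, using (3), gives
$$\gamma_k\le\bar\gamma_k:=2\lambda_0/\ln k$$
for large $k$, uniformly over the schedules considered.

While $\delta<L\le2\delta$ and steps are small, the increment of $L$ is bounded by $C\gamma_k$ and has conditional mean at most $-c\gamma_k$. Consider an excursion entering this band from below at date $k+1$. For a sufficiently small constant $c'$, the process $\exp(c'L/\bar\gamma_k)$ is a supermartingale until the excursion leaves the band. The probability that it leaves upwards is therefore at most $\exp(-c''/\bar\gamma_k)$, where $c''$ does not depend on $\lambda_0$. Choose $\lambda_0$ so that this is at most $k^{-2}$.

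Now take $n_0$ so large that these bounds apply, that $\sum_{k\ge n_0}k^{-2}<\eta/2$, and that without forgetting $P(L(z_{n_0})<\delta)>1-\eta/2$. There are finitely many histories of length $n_0$. By continuity the last inequality persists for all sufficiently small $\lambda$, which proves the lemma.

### Proof of Theorem 1

Fix $\eta>0$. Rates after date $n$ are irrelevant and may be set to zero. Since $\psi\ln n\to0$, Lemma 4 then applies to $\mathcal N$ for small $\psi$.

Let $T$ be the first date from $n_0$ onwards at which $z_k\notin\mathcal N$, so that $P(T\le n)\le\eta$. Put $\ell_k=E(L(z_k);T>k)$. By (A2) and Jensen's inequality,
$$\ell_{k+1}\le\ell_k-c\gamma_k\ell_k^2+C\gamma_k^2.\tag{A5}$$

For $k\ge n_1=\lceil1/\psi\rceil$, (3) gives $\ell_{k+1}\le\ell_k-c\psi\ell_k^2+4C\psi^2$. For small $\psi$ the right side is increasing in $\ell_k\in[0,\delta_0]$. It follows that $\sigma_k=(\ell_k-\sqrt{4C\psi/c})^+$ satisfies $\sigma_{k+1}\le\sigma_k-c\psi\sigma_k^2$, and so $\sigma_k\le1/(c\psi(k-n_1))$. Thus for $n\ge2n_1$,
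$$\ell_n\le C\big(\psi^{1/2}+(n\psi)^{-1}\big).\tag{A6}$$

On $\mathcal N$ both $D_n^2$ and $|p\alpha q-v_1|$ are at most $CL$. Markov's inequality gives the result. For $n<2n_1$ there is nothing to prove.

### Proof of Theorem 2

Consider the diffusion in $\mathbb C^d$
$$dY_r=\Phi_r(Y)\,d\tau+\sqrt{s_r/2}\;d\mathcal B_r,\tag{A7}$$
where the $\mathcal B_r$ are independent standard planar Brownian motions. Its generator applied to $|Y|^2$ is at most $C-|Y|^2$, so it does not explode.

The radial part of the drift is $s_r/4$ times the gradient in $Y_r$ of the logarithm of (12). The rotational part is divergence free and preserves each $|Y_r|$. Hence the law (12) is invariant. The noise is non-degenerate, so the law at time $\tau$ converges to (12) in total variation, uniformly over bounded sets of starting points (Meyn and Tweedie (1993), Theorem 6.1).

Fix $\tau>0$ and put $k_0=n-\lfloor\tau\psi^{-3/2}\rfloor$. Then $k_0\psi^{3/2}\to\infty$, and $\gamma_k/\psi\to1$ uniformly for $k\ge k_0$. By (A6), for each $\eta$ there is $\Lambda$, independent of $\tau$, such that for small $\psi$
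$$P\big(z_{k_0}\in\mathcal N,\ L(z_{k_0})\le\Lambda\psi^{1/2}\big)\ge1-\eta.$$

Take any sequence of such starting states along which $\psi^{-1/4}U(k_0)$ converges. It will be shown that $Y(k)=\psi^{-1/4}U(k)$, with each round counted as time $\psi^{3/2}$, converges weakly on $[0,\tau]$ to (A7).

By (A3), the probability of leaving $\mathcal N$ by date $n$ tends to zero. For the stopped process, (A3) also gives
$$E\,L(z_k)=O(\psi^{1/2}),\qquad E\sum_k\Theta(z_k)=O(\psi^{-1/2}).$$
By the Cauchy–Schwarz inequality, $E\sum_k|e(z_k)|=O(\psi^{-1})$. Stop the process also when $|Y|$ exceeds an arbitrary fixed level, so that $|w|=O(\psi^{1/4})$. The remainders in (A4) then contribute to $Y$ at most
$$C\psi^{3/4}\sum_k\big(\psi+\psi^{1/2}|e|+\psi^{1/4}\Theta\big),$$
which has expectation $O(\psi^{1/4})$. The drift per round is $(1+o(1))\psi^{3/2}\Phi(Y)$, and the jumps are $O(\psi^{3/4})$.

The predictable covariations of the martingale parts of $Y_r$ with $Y_{r'}$ and with $\bar Y_{r'}$ have the form
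$$\psi^{-1/2}\sum_k\gamma_k^2\,e^{\mathrm i(\omega_r\pm\omega_{r'})(t_k-t_n)}\,C^\pm_{rr'}(z_k),$$
with smooth functions $C^\pm_{rr'}$. Since $E\,L(z_k)\to0$ uniformly, $z_k$ may be replaced by $z^*$. For $\omega\ne0$, comparison with an integral shows that the partial sums $\sum\gamma_ke^{\mathrm i\omega t_k}$ over these rounds are bounded. All terms with non-zero frequency therefore vanish in the limit. Only the covariation of $Y_r$ with $\bar Y_r$ survives, and it grows at rate $s_r$. These are the characteristics of (A7), so weak convergence follows from Ethier and Kurtz (1986), Theorem 7.4.1.

The sequence of starting states was arbitrary. Letting $\psi\to0$, then $\tau\to\infty$, then $\eta\to0$ shows that $Y(n)=\psi^{-1/4}\zeta(z_n)$ converges in law to (12). Finally $x+\mathrm iy=\zeta+O(L)$ and $L(z_n)=O_P(\psi^{1/2})$, which completes the proof.

### Proof of Theorem 3

For any schedule, let $i$ and $j$ be the players' most probable actions at date $k$. Suppose they are then played up to date $k'$. The coordinates $a_i$ and $b_j$ stay above a positive constant. All others are multiplied by $\prod_{k\le n<k'}(1-\gamma_n)\le e^{-(t_{k'}-t_k)}$. The probability of playing $(i,j)$ once more is therefore at least
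$$\exp\big(-Ce^{-(t_{k'}-t_k)}\big).\tag{A8}$$

With a constant rate, $t_{k'}-t_k\ge\psi(k'-k)$. Divide time into blocks of $\lceil\psi^{-2}\rceil$ rounds. Whatever the past, the pair which is most probable at the start of a block is played throughout it with probability at least $e^{-C/\psi}$. Such a block occurs before date $e^{2C/\psi}$ with probability tending to one. After the first such block, (A8) bounds the probability of any later departure by $Ce^{-1/\psi}/\psi$. This proves the upper bound.

For the lower bound, Lemma 4 shows that with probability at least $1-\eta/2$ the state is close to $z^*$ at date $\lfloor e^{\lambda/\psi}\rfloor-2$. This is impossible if one pair was played during the preceding $\lceil\psi^{-2}\rceil$ rounds, since some supported coordinate would then be close to zero.

### Proof of Theorem 4

Part (a) is a case of Theorem 1.

For (b), Lemma 4 applies when $\lambda$ is small. Define $T$ and $\ell_k$ as in the proof of Theorem 1, and let $\mathcal E=\{T=\infty\}$. One has
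$$\psi_{k+1}W_{k+1}=\frac{\psi_{k+1}}{\psi_k}\big((1-\psi_k)\psi_kW_k+\psi_k\big),\qquad\frac{\psi_{k+1}}{\psi_k}=1-o(\psi_k).$$
Since $\sum\psi_k=\infty$, it follows that $\psi_kW_k\to1$, so $\gamma_k\sim\lambda k^{-2/3}$.

Now $ck^{-2/3}\ell^2\ge\ell/k-k^{-4/3}/(4c)$. Hence (A5) gives, with constants depending on $\lambda$,
$$\ell_{k+1}\le(1-1/k)\ell_k+Ck^{-4/3}.$$
Multiplying by $k$ and summing yields $\ell_k=O(k^{-1/3})$, which gives the stated bound.

By (A2) and $\sum\gamma_k^2<\infty$, the Robbins–Siegmund theorem shows that $L(z_k)1_{\{T>k\}}$ converges almost surely. By Fatou's lemma its limit is zero.

### Proof of Lemma 5

One may assume that $z_{k_0}\in\mathcal N$. Let $T$ be the exit time. By (A3), $P(T\le n)\to0$ and $\sum_{k<n\wedge T}\gamma_k\Theta(z_k)\to0$ in probability.

Put $Y(k)=U(k)/\sqrt S$ and define the martingale
$$N(k)=S^{-1/2}\sum_{k_0\le k'<k\wedge T}\gamma_{k'}\,\xi(k'+1).$$
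By Burkholder's inequality and the lower bound on the variance of $\xi$,
$$E\max_{k\le n}|N(k)|^4\le C,\qquad E|N(n)|^2\ge c\,P(T>n).\tag{A9}$$
For $k<T$, (A4) gives
$$Y(k+1)-Y(k)=N(k+1)-N(k)+O\Big(\gamma_k|Y(k)|\big(S|Y(k)|^2+\Theta(z_k)\big)+\frac{\gamma_k^2}{\sqrt S}\Big).\tag{A10}$$

Suppose that $D_n/\sqrt S\to0$ in probability. Since $|\zeta(z_n)|\le CD_n$ on $\mathcal N$, also $Y(n)\to0$ in probability. Fix $\Lambda$ and work on the event
$$T>n,\qquad|Y(n)|\le1,\qquad\max_{k\le n}|N(k)|\le\Lambda.$$

Argue backwards from $n$, and suppose that $|Y(k')|\le2\Lambda+2$ for all $k'>k$. The quantity $S|Y(k)|^2+\Theta(z_k)$ is bounded on $\mathcal N$, and $\gamma_k\le\sqrt S\to0$. So (A10) first gives $|Y(k)|\le2(4\Lambda+3)$. The remainders from $k$ to $n$ then total at most
$$C_\Lambda\Big(St+\sum_{k_0\le k'<n}\gamma_{k'}\Theta(z_{k'})+\sqrt S\Big).$$
This bound does not depend on $k$ and tends to zero in probability. When it is below one, summing (A10) gives $|Y(k)|\le2\Lambda+2$, and the induction continues down to $k_0$.

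Since $\Lambda$ is arbitrary, it follows that $Y(k_0)+N(n)\to0$ in probability. Let $N'$ be obtained from a conditionally independent run with the same $z_{k_0}$. Then $N(n)-N'(n)\to0$ in probability, and hence in mean square by (A9). But
$$E|N(n)-N'(n)|^2=2E|N(n)|^2,$$
which is bounded away from zero. This is a contradiction.

### Proof of Theorem 5

*Choice of dates.* Given $\rho_n\to0$, let $k_0$ be the last date before $n$ for which $S\ge\rho_n$. Since $\gamma_k\ge1/(k+2)$, this date exists for large $n$ and tends to infinity. If $k_0<n-1$, then $\gamma_{k_0}\le2\gamma_{k_0+1}$ gives $S\le5\rho_n$. If $k_0=n-1$, then $S=\gamma_{n-1}^2$ and $St=\gamma_{n-1}^3$. As $t\le\min(\sqrt{nS},t_n)$, both $S$ and $St$ tend to zero provided that
$$\gamma_{n-1}\to0\quad\text{and either}\quad\rho_n=o(n^{-1/3})\quad\text{or}\quad\rho_nt_n\to0.\tag{A11}$$

*Part (a).* Suppose that $n^{1/6}D_n\to0$ in probability on $\mathcal E$. Then there is $\rho_n=o(n^{-1/3})$ such that $D_n/\sqrt{\rho_n}\to0$ in probability on $\mathcal E$.

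When $p(n)$ is near the mixed strategy $p^*$, one round moves it by at least $c\gamma_n$. Hence $\gamma_n\to0$.

By (2), $a(n)-v_1$ is a weighted average of its initial value, the past terms $p(k)\alpha q(k)-v_1$, and bounded martingale differences. The largest weight tends to zero, so the martingale part vanishes in mean square. The rest vanishes in mean on $\mathcal E$. The same holds for $b(n)-v_2$, so $z_n\to z^*$ in probability on $\mathcal E$.

Let $\mathcal E_k=\{P(\mathcal E\mid\mathcal F_k)>1/2\}$. By Lévy's zero–one law, $P(\mathcal E\triangle\mathcal E_k)\to0$. Conditional on $\mathcal E_{k_0}$, the process from date $k_0$ still obeys (2) with the same transition probabilities. Under this conditioning $z_{k_0}\to z^*$ and $D_n/\sqrt S\to0$ in probability. By (A11) this contradicts Lemma 5.

*Part (b).* Suppose the contrary. Passing to a subsequence, either $\psi(n)\ln n\to0$ or $\psi(n)\ge c/\ln n$.

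In the first case $\gamma_{n-1}\to0$ by (3), and $z_{k_0}\to z^*$ in probability by Lemma 4. Choosing $\rho_n$ as in (a) again contradicts Lemma 5.

In the second case, given $z_{n-1}$, outcomes involving different rows lead to values of $p(n)$ at least $c\gamma_{n-1}\ge c/\ln n$ apart. For large $n$, therefore, at most one row can lead to $D_n\le n^{-1/6}$. Playing a row raises its probability, so that row had probability at most $\max_ip_i^*+n^{-1/6}$. Thus $P(D_n\le n^{-1/6})$ is bounded away from one, a contradiction.

*Part (c).* Suppose that $\sqrt{\ln n}\,D_n\to0$ in probability. If $\sum_ne^{-t_n}$ were finite, (A8) would give positive probability to one pair being played for ever. Strategies would then converge to that pure pair, which is excluded. Hence $t_n\le2\ln n$ along a subsequence.

Choose $\rho_n=o(1/\ln n)$ such that $D_n/\sqrt{\rho_n}\to0$ in probability. As in (a), $\gamma_n\to0$ and $z_n\to z^*$ in probability. Along the subsequence (A11) holds, and Lemma 5 is contradicted once more.
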